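\documentclass{amsart}

\usepackage{amsfonts,amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\A}{{\mathcal A}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\R}{{\mathbb R}}

\begin{document}

\title[The minimal nonnegative solution for a right side of mixed sign]{Existence and complexity of the minimal nonnegative solution of the $M$-tensor equation with a right side vector of mixed sign}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 15A69; Secondary 65H10, 68Q17}

\keywords{$M$-tensor; Minimal nonnegative solution; Maximal nonnegative solution; Disjoint cycles; Existential theory of the reals.}

\begin{abstract}
If a tensor equation with a nonsingular $M$-tensor has a nonnegative solution, then it has a maximal one, whatever the signs in the right side vector. A minimal one is known to exist when the right side vector is nonnegative. We ask what becomes of the minimal solution without this sign condition. A solvable equation still has a minimal solution if no vertex in the graph of the tensor has access to two disjoint cycles that both meet the nonpositive elements of the right side vector. In general the question is hard. For every fixed order $m\ge 3$ and rational data, deciding whether a minimal nonnegative solution exists is complete for the universal theory of the reals. So is deciding whether there is at most one nonnegative solution. Approximating a nonnegative solution other than the maximal one is PPAD-hard, even when one is known to exist. With a single negative element in the right side vector (zero elements being allowed), the two decision problems are already coNP-hard, and a minimal solution that is known to exist cannot be approximated in polynomial time unless $\mathrm{NP}=\mathrm{RP}$.
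\end{abstract}

\maketitle

\section{Introduction}
\label{sec1}

This paper is about the nonnegative solutions of
\begin{equation}\label{Teq}
\A x^{m-1}=b.
\end{equation}
Here $b\in\R^n$, the tensor $\A=(a_{i_1\ldots i_m})$ belongs to the set $\R^{[m,n]}$ of real tensors of order $m$ and dimension $n$, and
$$
(\A x^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m},\quad i\in[n]=\{1,\ldots,n\}.
$$
Throughout, $m\ge 3$ is fixed and $d=m-1$. Inequalities and minima of vectors are taken elementwise, $e$ is the vector of ones, and $x^{[t]}$ has elements $x_i^t$. A nonnegative solution $x$ is \emph{maximal} if $x\ge y$ for all nonnegative solutions $y$, and \emph{minimal} if $x\le y$ for all of them. We call \eqref{Teq} \emph{solvable} if it has a nonnegative solution.

A $Z$-tensor is a tensor with no positive element off the diagonal. By \cite{DQW13}, a $Z$-tensor $\A$ is a nonsingular $M$-tensor exactly when $\A v^{d}>0$ for some $v>0$, and this may be taken as the definition. The diagonal elements are then positive. Dividing each equation by its diagonal element, we may write \eqref{Teq} as
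\begin{equation}\label{Jac}
x^{[d]}=\B x^{d}+b,
\end{equation}
where $\B$ is a nonnegative tensor with zero diagonal.

Let $\A$ be a nonsingular $M$-tensor. For $b>0$ there is exactly one positive solution \cite{DW16}. For $b\ge 0$ there may be many nonnegative solutions, and among them are a minimal one \cite{LQX17} and a maximal one \cite{LGW20}. Guo \cite{G22} showed that both are limits of monotone iterations. His treatment of the two solutions is parallel except in one respect: the result on the maximal solution needs no condition on the signs in $b$.

\begin{thm}[{\cite[Theorem 2.4]{LGW20}, \cite[Theorem 5]{G22}}]\label{known}
Let $\A$ be a nonsingular $M$-tensor and $b\in\R^n$. If the set ${\mathcal S}_l=\{x\ge 0 \ | \ \A x^{d}\le b\}$ is not empty, then it has a largest element, and this element is the maximal nonnegative solution of \eqref{Teq}.
\end{thm}

Negative elements in $b$ do occur in practice. For instance, the voltages in a direct current network with constant-power loads \cite{JDS23} satisfy an equation of this type with $m=3$, and each load contributes a negative element. So it is natural to ask whether Theorem \ref{known} has a counterpart for the minimal solution. In \cite[Examples 2.1 and 2.2]{LGW20} the right side has mixed signs and a minimal solution does exist. This is not always so.

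\begin{example}\label{ex1}
Let the nonzero elements of $\A\in\R^{[3,3]}$ be $a_{111}=a_{222}=a_{333}=1$, $a_{113}=a_{213}=-1$ and $a_{223}=-4$. Then $\A v^2>0$ for $v=[2,5,1]^T$. For $b=[0,-2,1]^T$ the nonnegative solutions are
$$
[0,\,2\pm\sqrt2,\,1]^T\quad\mbox{and}\quad [1,\,2\pm\sqrt3,\,1]^T .
$$
None of them is minimal.
\end{example}

We therefore ask when the minimal solution exists, whether its existence can be tested, and whether it can be computed when it exists.

Our main result (Theorem \ref{main}) is that testing for a minimal solution is $\forall\R$-complete, and that the same holds for testing uniqueness. Recall that $\exists\R$ is the class of problems that reduce in polynomial time to the real solvability of a Boolean combination of polynomial equations and inequalities with integer coefficients; see \cite{SS17}. The class $\forall\R$ consists of the complementary problems, and it contains coNP. Thus the two tests are exactly as hard as deciding that an arbitrary polynomial system has no real solution. In all statements about complexity, the input consists of rational $\A$ and $b$, together with a rational $v>0$ such that $\A v^d>0$. So none of the difficulty comes from recognizing $M$-tensors.

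Many problems for unstructured tensors are NP-hard \cite{HL13}. There are also hardness results for the number of fixed points of general order-preserving maps on finite lattices \cite{DQY20,M23}. Those results do not cover $M$-tensor equations, which are polynomial, order-preserving and, in the variable $x^{[d]}$, convex. We are not aware of an earlier study of the complexity of the above questions for \eqref{Teq}.

In Section \ref{sec2} we give a condition on cycles that guarantees a minimal solution, and we show in what sense it is sharp. In Section \ref{sec3} we show that one negative element in $b$ is enough to make the minimal solution hard to detect and to compute. The main result is proved in Section \ref{sec4}. Section \ref{sec5} lists some questions that remain.

\section{Existence of the minimal nonnegative solution}
\label{sec2}

\begin{definition}
The graph $G(\A)$ has vertex set $[n]$. It has an arc $i\to j$ (possibly a loop) if $j\in\{i_2,\ldots,i_m\}$ for some nonzero off-diagonal element $a_{ii_2\ldots i_m}$. A vertex has access to itself and to everything that can be reached from it along a directed path. Cycles are directed, loops count as cycles, and disjoint means vertex-disjoint.
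\end{definition}

For monotone Boolean networks, incomparable fixed points force disjoint cycles; see Aracena, Richard and Salinas \cite{ARS17}. We combine their idea with the usual scaling argument for subhomogeneous maps, in order to locate the cycles. Let
$$
I_-=\{i \ | \ b_i\le 0\}.
$$

\begin{lem}\label{cycle}
Let $\A$ be a nonsingular $M$-tensor, let $x,y$ be nonnegative solutions of \eqref{Teq}, and let $J=\{j \ | \ x_j>y_j\}$. Then each $i\in J$ has access to a cycle that lies in $J$ and meets $I_-$.
\end{lem}

\begin{proof}
We use the form \eqref{Jac}. In the subgraph induced on $J$, take a strong component $C$ that is accessible from $i$ and has no outgoing arc. Then $x_l\le y_l$ whenever $j\to l$ is an arc of $G(\A)$ with $j\in C$ and $l\notin C$. If $C$ were a single vertex $j$ without a loop, this would give $x_j^d=(\B x^d)_j+b_j\le(\B y^d)_j+b_j=y_j^d$, which is false. So every vertex of $C$ lies on a cycle in $C$.

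Suppose that $b_j>0$ for all $j\in C$. Then $y_j>0$ on $C$. Let $t=\max_{l\in C}x_l/y_l>1$ be attained at $j$. We have $x_l\le ty_l$ for every arc $j\to l$, and hence
$$
t^dy_j^d=x_j^d\le t^d(\B y^d)_j+b_j<t^d\left((\B y^d)_j+b_j\right)=t^dy_j^d .
$$
This contradiction shows that $C$ meets $I_-$.
\end{proof}

\begin{thm}\label{exist}
Let $\A$ be a nonsingular $M$-tensor. Suppose that no vertex of $G(\A)$ has access to two disjoint cycles that both meet $I_-$. Then the minimum of any two nonnegative solutions of \eqref{Teq} is a solution. In particular, if \eqref{Teq} is solvable, it has a minimal nonnegative solution.
\end{thm}

\begin{proof}
Let $x,y$ be nonnegative solutions, fix $i$, and let $R$ be the set of vertices accessible from $i$. If $R$ met both $\{j \ | \ x_j>y_j\}$ and $\{j \ | \ y_j>x_j\}$, Lemma \ref{cycle} would give two cycles of the excluded kind. So $\min(x,y)$ agrees on $R$ with $x$ or with $y$. The $i$th equation involves only unknowns indexed by $R$, so $\min(x,y)$ satisfies it.

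If the closed set of nonnegative solutions is not empty, then $e^Tx$ attains its minimum on it, at $x_*$ say. For any nonnegative solution $y$ we must then have $\min(x_*,y)=x_*$.
\end{proof}

\begin{cor}\label{one}
Let $\A$ be a nonsingular $M$-tensor, and suppose that all elements of $b$ except at most one are positive. If \eqref{Teq} is solvable, it has a minimal nonnegative solution.
\end{cor}

This covers the two examples from \cite{LGW20}. Example \ref{ex1} shows that two nonpositive elements cannot be allowed.

All the equations that we construct from now on will be written down with the help of the next lemma.

\begin{lem}\label{build}
Consider a system
\begin{equation}\label{sys}
x_i^d=g_i(x_1,\ldots,x_n)+b_i,\quad i\in[n],
\end{equation}
where each $g_i$ is a polynomial of degree at most $d$ with nonnegative coefficients and no constant term. Suppose that, in some ordering of the unknowns, the terms of degree $d$ in each $g_i$ involve only unknowns that precede $x_i$. Add the equation $x_0^d=1$, and bring every term of every $g_i$ to degree $d$ by multiplying it by a power of $x_0$. The result is an equation \eqref{Teq} with a nonsingular $M$-tensor $\A\in\R^{[m,n+1]}$. Its nonnegative solutions are those of \eqref{sys}, extended by $x_0=1$. For rational data, a rational $v>0$ with $\A v^d>0$ can be found in polynomial time.
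\end{lem}

\begin{proof}
Only the existence and construction of $v$ need a proof. Number the unknowns in the given order, and let $\gamma\ge2$ be an integer that exceeds the sum of the coefficients of each $g_i$. Take $v_i=\gamma^i$ for $i\in[n]$ and $v_0=\gamma^{-nd}$. At $v$, each monomial of the homogenized $g_i$ is at most $1$ if it contains $x_0$, and at most $\gamma^{(i-1)d}$ otherwise. So the homogenized $g_i$ is less than $\gamma^{1+(i-1)d}\le v_i^d$.
\end{proof}

For a directed graph $H$ on $[n]$, with loops allowed, let $H^+$ be obtained by adding a vertex $0$ and the arcs $i\to0$, $i\in[n]$. The new vertex accounts for terms of lower degree, as in Lemma \ref{build}. For graphs of this form and arbitrary right sides, the condition on cycles is necessary as well as sufficient.

\begin{thm}\label{graph}
For a directed graph $H$ on $[n]$, the following are equivalent.
\begin{enumerate}
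\item No vertex of $H$ has access to two disjoint cycles.
\item Every solvable equation \eqref{Teq}, where $\A\in\R^{[m,n+1]}$ is a nonsingular $M$-tensor and $G(\A)$ is a subgraph of $H^+$, has a minimal nonnegative solution.
\end{enumerate}
\end{thm}

\begin{proof}
Theorem \ref{exist} shows that (1) implies (2). Now suppose that some vertex has access to disjoint cycles $Z_1$ and $Z_2$. In each of the two cases below we choose one or two paths, and we prescribe the equations at a few special vertices. Any other vertex $i$ on the cycles or on the chosen paths has one successor $j$ there, and gets the equation $x_i^d=x_j^d$. All remaining vertices get the equation $x_i^d=1$. Each of the two cycles will contain a special vertex, and the special equations have linear right sides, so Lemma \ref{build} applies. We write $p'$ for the successor of $p$ on its cycle.

Suppose first that there is a path from one cycle to the other, say from $Z_2$ to $Z_1$. Take a shortest one. Let it run from $q\in Z_2$ to $p\in Z_1$, and let $j$ be its second vertex. We prescribe
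$$
x_p^d=x_{p'},\qquad x_q^d=4x_{q'}+x_j-2 .
$$
For nonnegative unknowns the system reduces to $x_p\in\{0,1\}$ and $\chi(x_q)=x_p$, where $\chi(t)=t^d-4t+2$. Since $\chi(0)=2$ and $\chi(1)=-1$, the polynomial $\chi$ has a smallest positive zero $t_0$, and $\chi(t_1)=1$ for some $t_1\in(0,t_0)$. A minimal solution would have $x_p=0$ and $x_q\le t_1$, which is impossible.

Suppose next that there is no path between the cycles. Among the vertices with access to both, take $q$ for which the sum of the distances to $Z_1$ and $Z_2$ is least. Take shortest paths from $q$ to $Z_1$ and $Z_2$, with second vertices $j_1,j_2$ and end vertices $p_1,p_2$. These paths have only $q$ in common, and they meet the cycles only at their ends. We prescribe
$$
x_{p_1}^d=x_{p_1'},\qquad x_{p_2}^d=x_{p_2'},\qquad x_q^d=x_{j_1}+x_{j_2}-1 .
$$
There are three nonnegative solutions, with $(x_{p_1},x_{p_2})=(1,0)$, $(0,1)$ and $(1,1)$. None of them is minimal.
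\end{proof}

\section{Right side vectors with one negative element}
\label{sec3}

If $b$ has no negative element, then the minimal solution exists, and it is the limit of the Jacobi iteration started at $0$ \cite[Theorem 1]{G22}. Its zero pattern is known after at most $n$ steps. We now show that a single negative element changes this completely. In view of Corollary \ref{one}, the vector $b$ will also have zero elements.

\begin{thm}\label{sat}
From a Boolean formula in conjunctive normal form, one can construct in polynomial time an equation \eqref{Teq} with a nonsingular $M$-tensor such that:
\begin{enumerate}
\item All elements of $\A$ and $b$ are in $\{-1,0,1\}$, and exactly one element of $b$ is negative.
\item The equation is solvable. Its nonnegative solutions other than the maximal one are pairwise incomparable, and they correspond one-to-one to the satisfying assignments.
\item There is an unknown $u_\ell$ for each literal $\ell$. In the solution that corresponds to an assignment, $u_\ell\ge1$ if $\ell$ is true and $u_\ell=0$ if $\ell$ is false.
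\end{enumerate}
\end{thm}

\begin{proof}
Let the variables be $X_1,\ldots,X_p$. Add the clauses $\{X_j,\neg X_j\}$, $j\in[p]$, and let $\Lambda_1,\ldots,\Lambda_L$ be all the clauses, viewed as sets of literals. With $c_0$ standing for the number $1$, consider the system
\begin{gather*}
u_\ell^d=y_\ell+z,\qquad c_k^d=c_{k-1}\sum_{\ell\in\Lambda_k}u_\ell,\qquad y_\ell^d=c_Lu_\ell,\\
z^d=\sum_{j=1}^p u_{X_j}u_{\neg X_j},\qquad w^d=c_L-1,
\end{gather*}
where $\ell$ runs over the $2p$ literals and $k\in[L]$. Lemma \ref{build} applies with the order $u,c_1,\ldots,c_L,y,z,w$, and (1) holds.

The unknowns $c_k,y_\ell,z$ are continuous nondecreasing functions of $u\ge0$. Since $d\ge2$, each of them is multiplied by at most $t$ when $u$ is multiplied by $t\ge1$. Let $\psi(u)$ be the vector with elements $y_\ell+z$. Then $\psi$ is nondecreasing and $\psi(tu)\le t\psi(u)$ for $t\ge1$. The nonnegative solutions correspond to the vectors $u\ge0$ with
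\begin{equation}\label{psi}
u^{[d]}=\psi(u),\qquad c_L(u)\ge1 .
\end{equation}

Let $u$ satisfy \eqref{psi} and have support $S$. Since $c_L>0$, the set $S$ meets every clause. If $S$ contains a variable and its negation, then $z>0$, and $S$ is the set of all literals. Otherwise $S$ is the set of true literals of a satisfying assignment.

Conversely, let $S$ be a set of one of these two kinds, with indicator vector $e_S$. Then $c_L(e_S)\ge1$ and $\psi(e_S)\ge e_S$. Also, $\psi$ maps vectors with support $S$ to vectors with support $S$. So the iteration $u\mapsto\psi(u)^{[1/d]}$, started at $e_S$, is increasing and keeps the support $S$. It is bounded by $te$ for any $t\ge1$ with $t^{d-1}e\ge\psi(e)$. Its limit $u$ has support $S$, and it satisfies \eqref{psi} and $u\ge e_S$.

Let $u'$ be another solution of \eqref{psi} with support $S$, and let $t=\max_{\ell\in S}u'_\ell/u_\ell$ be attained at $\ell$. If $t>1$, then $t^du_\ell^d=\psi_\ell(u')\le t\psi_\ell(u)=tu_\ell^d$, which is impossible. So $u'\le u$, and $u'=u$ by symmetry.

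A maximal solution exists by Theorem \ref{known}, and it must be the one with $u>0$. Different assignments have incomparable sets of true literals. This proves (2) and (3).
\end{proof}

\begin{cor}\label{conp}
Consider solvable equations \eqref{Teq} with a nonsingular $M$-tensor and exactly one negative element in $b$.
\begin{enumerate}
\item It is coNP-hard to decide whether there is a minimal nonnegative solution, and also to decide whether the nonnegative solution is unique.
\item Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial time algorithm computes the minimal solution with error less than $1/2$ in each element. This holds even for equations known to have exactly two nonnegative solutions.
\end{enumerate}
\end{cor}

\begin{proof}
Add an unused variable to a formula. It then has either no satisfying assignment or at least two. In the first case the equation in Theorem \ref{sat} has exactly one nonnegative solution, which is minimal. In the second case it has several, and none is minimal. This proves (1).

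An algorithm as in (2) would find the satisfying assignment of any formula that has exactly one. By the theorem of Valiant and Vazirani \cite{VV86}, this implies $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\section{General right side vectors}
\label{sec4}

We now determine the exact complexity of the two decision problems.

\begin{thm}\label{main}
Fix $m\ge3$. For equations \eqref{Teq} with rational data and a nonsingular $M$-tensor, each of the following problems is $\forall\R$-complete.
\begin{enumerate}
\item Decide whether there is a minimal nonnegative solution.
\item Decide whether there is at most one nonnegative solution.
\end{enumerate}
Both problems remain $\forall\R$-hard for equations known to be solvable.
\end{thm}

The proof is given after two lemmas and a reduction. In Section \ref{sec3} the information was carried by zero patterns. Here it has to be carried by the values of the unknowns. We will place approximate zeros of a given quartic form below the maximal solution, and make sure that no other solutions appear.

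For $r\in\R^N$ let $s=s(r)=e^Tr$, and let $\Delta=\{\theta\ge0 \ | \ s(\theta)=1\}$. Let $f$ be a quartic form in $N$ variables with integer coefficients, such that $f\ge0$ on $\Delta$. Let the integer $K\ge2$ bound the absolute values of its coefficients. Every quartic monomial occurs in $s^4$, so $Ks^4-f$ has nonnegative coefficients, and so do its partial derivatives. Hence the forms
$$
P_i=64Ks^3-\frac{\partial f}{\partial r_i}\quad(i\in[N]),\qquad Q=256Ks^4-23f
$$
have nonnegative coefficients, and for $r\ge0$ we have
\begin{equation}\label{bounds}
0\le f\le Ks^4,\qquad P_i\ge60Ks^3,\qquad Q\ge233Ks^4 .
\end{equation}
Take $k\ge2$ such that $E=d^k\ge N+7$, and let $D=E^2$. We study the system
\begin{align}
r_i^D&=P_i(r)-K,\quad i\in[N],\label{core}\\
z^d&=Q(r)+\sum_{i=1}^N r_i^E-K .\label{test}
\end{align}

This system can be written as an $M$-tensor equation of order $m$. Put $r_{i,0}=r_i$, and introduce unknowns $r_{i,1},\ldots,r_{i,2k-1}$ and $w_{ij}$, with the equations
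$$
r_{i,l}^d=r_{i,l+1}\quad(0\le l\le2k-2),\qquad w_{ij}^d=r_{i,1}r_{j,1}\quad(i,j\in[N]).
$$
For nonnegative unknowns these say that $r_{i,l}=r_i^{d^l}$ and $w_{ij}=r_ir_j$. In \eqref{core} we write the left side as $r_{i,2k-1}^d$, and each cubic monomial as a product $w_{ij}r_l$. In \eqref{test} we write $r_i^E$ as $r_{i,k}$, and each quartic monomial as a product of two of the $w_{ij}$. All right sides now have degree at most two. Lemma \ref{build} applies if we list first the $r_{i,l}$ with $l\le2k-2$, then the $w_{ij}$, then the $r_{i,2k-1}$, and then $z$.

We denote the resulting equation by ${\mathcal E}(f,k)$. It can be written down in time polynomial in $N$, $k$ and $\log K$. Its nonnegative solutions correspond one-to-one to the vectors $r\ge0$ that satisfy \eqref{core} and make the right side of \eqref{test} nonnegative.

Three known devices enter the next lemma. Perturbing a polynomial by a sum of high powers comes from the critical point method (see \cite{JP10}). Repeated powering is the standard source of doubly exponentially small numbers (see \cite{SS17}). Finding a critical point by maximizing along rays and then minimizing over the rays goes back to Nehari \cite{N60}.

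\begin{lem}\label{key}
The equation ${\mathcal E}(f,k)$ is solvable, and the following hold.
\begin{enumerate}
\item Every nonnegative solution other than the maximal one satisfies $1/4<s\le1/2$ and $f(r/s)<2^{7-E}$.
\item Suppose that $f$ has a zero in $\Delta$, and that $f(\theta)>2^{7-E}$ for every $\theta\in\Delta$ with a zero element. Then there is a nonnegative solution other than the maximal one.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{bounds}, the vector of ones belongs to the set ${\mathcal S}_l$ of ${\mathcal E}(f,k)$. By Theorem \ref{known} there is a maximal solution, and it has $r\ge e$.

We first show that no other solution has $s>1/2$. Let $r,r'\ge 0$ satisfy \eqref{core}, with $s(r),s(r')>1/2$. By \eqref{bounds} we have $P_i(r)-K>K$, so $r>0$. Likewise $r'>0$. For $t\ge1$,
\begin{equation}\label{six}
P_i(tr)-K=t^3(P_i(r)-K)+(t^3-1)K\le(2t^3-1)(P_i(r)-K)\le t^6(P_i(r)-K).
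\end{equation}
Suppose that $t=\max_j r'_j/r_j>1$, with the maximum attained at $i$. Then
$$
t^Dr_i^D=P_i(r')-K\le P_i(tr)-K\le t^6r_i^D,
$$
which is impossible since $D>6$. So $r'\le r$, and $r'=r$ by symmetry.

Now let $r\ge0$ be any solution of \eqref{core}. Clearly $r\ne0$. Put $\eta=\sum_i r_i^{D+1}>0$ and $\lambda=4s$. Multiplying \eqref{core} by $4r_i$, summing over $i$, and using Euler's identity for $f$, we get
$$
K(\lambda^4-\lambda)=16f(r)+4\eta .
$$
Thus $\lambda>1$, that is, $s>1/4$. Since $\lambda^4-\lambda\ge3(\lambda-1)$, we have
$$
\lambda^4-\lambda\le\lambda^4-1\le\tfrac43(\lambda^4-\lambda).
$$
As $Q(r)-K=K(\lambda^4-1)-23f(r)$, it follows that
\begin{equation}\label{two}
-7f(r)\le Q(r)-K\le-f(r)+6\eta .
\end{equation}
If $s\le1/2$ and the right side of \eqref{test} is nonnegative, then \eqref{two} gives
$$
f(r)\le\sum_i r_i^E+6\eta\le7s^E .
$$
So $f(r/s)\le7s^{E-4}<2^{7-E}$. This proves (1).

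To prove (2), we note that \eqref{core} is the equation $\nabla\Phi(r)=0$ for
$$
\Phi(r)=Ks-16Ks^4+f(r)+\frac1{D+1}\sum_i r_i^{D+1}.
$$
For $\theta\in\Delta$ and $1/4\le\sigma\le1/2$ we have
$$
\frac{\partial}{\partial\sigma}\Phi(\sigma\theta)=K-(64K-4f(\theta))\sigma^3+\sigma^D\sum_i\theta_i^{D+1}.
$$
Since $0\le f(\theta)\le K$, this expression is positive at $\sigma=1/4$ and negative at $\sigma=1/2$. Its derivative with respect to $\sigma$ is at most $\sigma^2(-180K+D2^{3-D})<0$. So $\Phi(\sigma\theta)$ has a unique maximizer $\sigma(\theta)$ in $[1/4,1/2]$, and this maximizer is an interior point. It depends smoothly on $\theta$ by the implicit function theorem. Let $\Psi(\theta)=\Phi(\sigma(\theta)\theta)$.

The function $K\sigma-16K\sigma^4$ attains its maximum $3K/16$ at $\sigma=1/4$. Therefore
$$
\Psi(\theta)\ge\Phi(\theta/4)\ge\frac{3K}{16}+\frac{f(\theta)}{256}\quad\mbox{for all }\theta\in\Delta,
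$$
while $\Psi\le3K/16+2^{-D}$ at a zero of $f$. A minimizer $\bar\theta$ of $\Psi$ on $\Delta$ thus satisfies $f(\bar\theta)\le2^{8-D}\le2^{7-E}$. By the hypothesis, $\bar\theta>0$.

Let $\bar r=\sigma(\bar\theta)\bar\theta$. The choice of $\sigma(\bar\theta)$ gives $\nabla\Phi(\bar r)^T\bar\theta=0$. Hence the derivative of $\Psi$ at $\bar\theta$, in any direction $h$ with $e^Th=0$, equals $\sigma(\bar\theta)\nabla\Phi(\bar r)^Th$. This derivative is zero since $\bar\theta>0$ is a minimizer. These directions and $\bar\theta$ together span $\R^N$. So $\nabla\Phi(\bar r)=0$, and $\bar r$ satisfies \eqref{core}.

It remains to check \eqref{test}. We have $f(\bar r)\le2^{4-D}$. Some element of $\bar r$ is at least $1/(4N)\ge2^{-(N+1)}$. Also $(N+1)E\le D-7$, because $E\ge N+7$. Therefore
$$
7f(\bar r)<2^{7-D}\le2^{-(N+1)E}\le\sum_i\bar r_i^E .
$$
By the first inequality in \eqref{two}, the right side of \eqref{test} is positive at $\bar r$. So $\bar r$ gives a nonnegative solution. It is not the maximal one, since $s(\bar r)<1/2$.
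\end{proof}

To choose $k$ we use the following case of a theorem of Jeronimo and Perrucci \cite[Theorem 1]{JP10}. Let $g$ be a polynomial of degree $4$ in $N$ variables, with integer coefficients of absolute value less than $2^\tau$. If $g$ is positive on the simplex $\{r\ge0 \ | \ s(r)\le1\}$, then on this simplex
\begin{equation}\label{JP}
g\ge2^{-(\tau+1)4^{N+1}}4^{-(N+1)4^{N+1}}=2^{-(\tau+2N+3)4^{N+1}} .
\end{equation}

\begin{thm}\label{reduction}
Let $h_1,\ldots,h_l$ be polynomials of degree at most two in $p$ variables with integer coefficients, and let $V$ be the set of their common zeros in $[0,1]^p$. One can construct in polynomial time an equation \eqref{Teq}, with integer data and a nonsingular $M$-tensor, such that:
\begin{enumerate}
\item If $V=\emptyset$, it has exactly one nonnegative solution.
\item If $V\ne\emptyset$, it has more than one nonnegative solution, and it has no minimal one.
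\end{enumerate}
\end{thm}

\begin{proof}
Let $q=2p+1$. Let $W$ be the set of all $\omega\in\R^q$ at which the polynomials
\begin{equation}\label{W}
h_i(\omega_1,\ldots,\omega_p)\quad(i\in[l]),\qquad \omega_j(1-\omega_j)-\omega_{p+j}^2\quad(j\in[p]),\qquad \omega_q^2-1
\end{equation}
vanish. Then $W\subseteq[-1,1]^q$, and the projection of $W$ to the first $p$ coordinates is $V$.

Take $N=2q$ variables $r_j^+,r_j^-$ ($j\in[q]$), and put $\omega_j(r)=2q(r_j^+-r_j^-)$. Define
$$
f(r)=\sum_h\left(s^2h(\omega(r)/s)\right)^2+s^2\sum_{j=1}^q\left(q(r_j^++r_j^-)-s\right)^2,
$$
where $h$ runs over the polynomials in \eqref{W}. This is a nonnegative quartic form with integer coefficients. It does not change when $r_q^+$ and $r_q^-$ are interchanged. Its zeros in $\Delta$ are the points given by
$$
\theta_j^\pm=\frac{2\pm\omega_j}{4q}\quad(j\in[q]),\qquad\omega\in W .
$$
Each of them is positive and has $\theta_q^+\ne\theta_q^-$.

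Let $K\ge2$ be the least integer that bounds the absolute values of the coefficients of $f$, and let $\tau$ be the least integer with $K<2^\tau$. Take the least $k\ge2$ such that
$$
E=d^k>7+(\tau+2N+3)4^{N+1}.
$$
Then $k=O(N+\log\tau)$, so ${\mathcal E}(f,k)$ can be constructed in polynomial time.

Let $g_0=f+(s-1)^2$. The polynomials $g_0+r_j^\pm$ and $g_0+(r_q^+-r_q^-)^2$ are positive on the simplex in \eqref{JP}. If $V=\emptyset$, so is $g_0$. Their coefficients are at most $K$ in absolute value. By \eqref{JP}, a point $\theta\in\Delta$ satisfies $f(\theta)>2^{7-E}$ in each of the following cases:
\begin{center}
(a) $V=\emptyset$;\qquad (b) $\theta$ has a zero element;\qquad (c) $\theta_q^+=\theta_q^-$.
\end{center}

If $V=\emptyset$, then (a) and Lemma \ref{key}(1) show that the maximal solution of ${\mathcal E}(f,k)$ is its only nonnegative solution.

If $V\ne\emptyset$, then (b) and Lemma \ref{key}(2) give another nonnegative solution. Suppose that there is a minimal one, and let it correspond to $r$. It is not the maximal one, so $f(r/s)<2^{7-E}$ by Lemma \ref{key}(1). Interchanging $r_q^+$ and $r_q^-$ gives again a solution of \eqref{core} and \eqref{test}. Minimality then forces $r_q^+=r_q^-$, which contradicts (c).
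\end{proof}

\begin{remark}
The maximal solution of ${\mathcal E}(f,k)$ is easy to approximate. By \eqref{bounds} and \eqref{six}, the iteration $r_i\mapsto(P_i(r)-K)^{1/D}$ maps the set $\{r \ | \ r\ge e\}$ into itself, and it contracts the distance $\max_i|\log(r_i/r_i')|$ by the factor $6/D$. The difficulty lies in what is below that solution.
\end{remark}

We turn to the upper bound in Theorem \ref{main}. The statement that a minimal solution exists has the form ``there is $x$ such that for all $y$ \ldots''. To remove one of the quantifiers we use the variable $y=x^{[d]}$, which also appears in \cite{HLQZ18}.

Let $\A$ have unit diagonal, as in \eqref{Jac}, and put $F(y)=\A(y^{[1/d]})^d$ for $y\ge0$. Then $F_i(y)$ is $y_i$ minus a nonnegative combination of geometric means. So $F_i$ is continuous, convex and homogeneous of degree one. For $a>0$, let $J(a)$ be the Jacobian matrix of $F$ at $a^{[d]}$, that is,
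$$
J(a)_{ij}=\frac1{d\,a_j^{d-1}}\,\frac{\partial(\A a^d)_i}{\partial a_j}.
$$
By homogeneity, the tangent map of $F$ at $a^{[d]}$ is $y\mapsto J(a)y$. We have
\begin{equation}\label{tangent}
J(a)\le I,\qquad F(y)\ge J(a)y\quad\mbox{for all }y\ge0 .
\end{equation}

\begin{lem}\label{farkas}
Let $\A$ be a $Z$-tensor with unit diagonal, and let $u\ge0$ satisfy $\A u^d\ge b$. Then \eqref{Teq} has no solution with $0\le x\le u$ if and only if there are vectors $a>0$, $w\ge0$ and $c\ge0$ such that
\begin{equation}\label{cert}
J(a)^Tw+c\ge0,\qquad w^Tb+c^Tu^{[d]}<0 .
\end{equation}
\end{lem}

\begin{proof}
If such vectors exist, a solution with $0\le x\le u$ would give, by \eqref{tangent},
$$
w^Tb\ge w^TJ(a)x^{[d]}\ge-c^Tx^{[d]}\ge-c^Tu^{[d]},
$$
contrary to \eqref{cert}.

Conversely, suppose that there is no such solution. Then no $x$ with $0\le x\le u$ satisfies $\A x^d\le b$. Indeed, the Jacobi iteration for \eqref{Jac} started at $u$ would otherwise decrease, stay above $x$, and converge to a solution, as in the proof of \cite[Theorem 5]{G22}.

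Let $Y=\{y \ | \ 0\le y\le u^{[d]}\}$. We have shown that $b$ is not in the closed convex set $\{F(y)+h \ | \ y\in Y,\ h\ge0\}$. By strict separation there are $w\ge0$ and $\mu>0$ such that $g(y)=w^T(F(y)-b)\ge2\mu$ on $Y$. Choose $\delta>0$ so small that $g\ge\mu$ on $Y+\delta e$ and $\delta w^Te<\mu$. Let $a^{[d]}>0$ minimize $g$ on $Y+\delta e$. The first order condition at this point gives $w^T(J(a)y-b)\ge\mu$ on $Y+\delta e$. Since $J(a)\le I$, it follows that
$$
w^T(J(a)y-b)\ge\mu-\delta w^Te>0\quad\mbox{for all }y\in Y .
$$
With $c=\max(-J(a)^Tw,0)$, the minimum of the left side over $Y$ is $-c^Tu^{[d]}-w^Tb$. So \eqref{cert} holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
It is $\exists\R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all unknowns in $[1/2,2]$; see \cite{AAM22}. After an affine change of variables and clearing of denominators, this is the question whether $V\ne\emptyset$ in Theorem \ref{reduction}. So both problems are $\forall\R$-hard for solvable equations.

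The existence of two different nonnegative solutions is an existential statement, so problem (2) is in $\forall\R$. For problem (1) we may assume that $\A$ has unit diagonal. Call a vector $u$ \emph{admissible} if either
\begin{itemize}
\item[(i)] $u=\min(x,y)$ for two nonnegative solutions $x$ and $y$, or
\item[(ii)] $u>0$, $\A u^d>0$ and $\A u^d\ge b$.
\end{itemize}
In case (i) we also have $\A u^d\ge b$, because $\A$ is a $Z$-tensor. We claim that there is no minimal solution if and only if some admissible $u$ has no nonnegative solution below it.

Suppose that a minimal solution $x$ exists. It lies below every $u$ of type (i). Let $u$ be of type (ii), and let $t=\max_jx_j/u_j$ be attained at $i$. Then $(\A u^d)_i\ge b_i=(\A x^d)_i\ge t^d(\A u^d)_i$. So $t\le1$ and $x\le u$.

Conversely, suppose that every admissible vector has a nonnegative solution below it. A large multiple of $v$ is of type (ii), so the equation is solvable. Take a nonnegative solution $x$ with least $e^Tx$. For any nonnegative solution $y$, a nonnegative solution below $\min(x,y)$ must be equal to $x$. So $x\le y$, and $x$ is minimal. This proves the claim.

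By the claim and Lemma \ref{farkas}, there is no minimal solution if and only if there exist an admissible $u$ and vectors $a>0$, $w\ge0$, $c\ge0$ that satisfy \eqref{cert}. Once the positive denominators in $J(a)$ are cleared, this is an existential sentence of polynomial length. So problem (1) is in $\forall\R$.
\end{proof}

Knowing that a second solution exists does not make it easy to find.

\begin{cor}\label{nash}
Fix $m\ge3$. The following problem is PPAD-hard. Given a rational $\epsilon>0$ and an equation \eqref{Teq} with a nonsingular $M$-tensor that is known to have more than one nonnegative solution, find a vector that is elementwise within $\epsilon$ of a nonnegative solution other than the maximal one.
\end{cor}

\begin{proof}
Consider a bimatrix game with $\nu\times\nu$ rational payoff matrices $R,C$ whose elements are in $[0,1]$. For a suitable constant $\kappa>0$, it is PPAD-complete to find mixed strategies from which neither player can gain more than $\nu^{-\kappa}$ by deviating \cite{CDT09}. The Nash equilibria $(y,z)$ correspond to the solutions $(y,z,\alpha,\beta)\in[0,1]^{4\nu}$ of
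$$
e^Ty=e^Tz=1,\qquad Rz+\alpha=(y^TRz)e,\qquad C^Ty+\beta=(y^TCz)e .
$$
Clear the denominators and apply the construction in Theorem \ref{reduction}, so that $N=16\nu+2$. Since an equilibrium exists, ${\mathcal E}(f,k)$ has more than one nonnegative solution.

By Lemma \ref{key}(1), any nonnegative solution other than the maximal one has $1/4<s\le1/2$ and $f(r/s)<2^{7-E}\le2^{-2N}$. So all polynomials in \eqref{W} are at most $2^{-N}$ in absolute value at $\omega(r)/s$. The first $4\nu$ coordinates of this point therefore lie in $[-2^{-N},1+2^{-N}]$, and they satisfy the equilibrium equations up to $2^{-N}$. From an approximation to $r$ with $\epsilon=2^{-N}$ we obtain these coordinates with error $\nu^{O(1)}2^{-N}$. Replace the negative elements of $y$ and $z$ by zero, and normalize. This gives mixed strategies from which neither player can gain more than $\nu^{O(1)}2^{-N}$. That is less than $\nu^{-\kappa}$ for large $\nu$, and games of bounded size can be solved directly.
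\end{proof}

\section{Conclusion}
\label{sec5}

For a nonnegative right side vector, the two extremal solutions of an $M$-tensor equation have parallel theories. For a right side vector of mixed sign they do not. A solvable equation always has a maximal solution. It has a minimal one under the condition on cycles in Theorem \ref{exist}, but in general the existence of a minimal solution is a $\forall\R$-complete question, for each fixed order $m\ge3$. In particular, the absence of a minimal solution cannot always be certified in polynomial time unless $\mathrm{NP}=\exists\R$.

Our hard instances are not symmetric, and the number of nonpositive elements in their right side vectors grows with the dimension. We do not know the complexity of the same questions for symmetric $M$-tensors, or for a fixed number (at least two) of nonpositive elements. For one negative element and arbitrarily many zeros, we have only placed the two decision problems between coNP and $\forall\R$.

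\end{document}
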